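# Tight Bounds, Existence and Cycles in Local-Dominance Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Meir, Lev and Rosenschein modelled Plurality voters who know the scores only up to some distance and who abandon locally dominated ballots. They proved that $n$ voters with a common uncertainty level, starting truthfully and moving one at a time, reach an equilibrium over $m$ candidates within $n(m-1)$ steps.

Under the same assumptions, and for every $\ell_p$ distance, we reduce this bound to $\sum_{j=3}^m\lceil n/j\rceil\le n\ln(m/2)+m$ when all voters are strategic. This is tight up to an additive term independent of $n$. With any number of additional fixed votes we prove a bound of $O(n\sqrt m+m)$, and give games that take $\Omega(n\sqrt m)$ steps.

We also settle the two conjectures of that paper. An equilibrium exists even if every voter has her own $\ell_p$ distance and uncertainty level. Convergence from an arbitrary state fails, already for four candidates and a common uncertainty level. With several uncertainty levels, cycles can be reached from the truthful state, even if voters move only to undominated ballots.

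*Keywords:* iterative voting, local dominance, voting equilibrium, convergence rate

## 1. Introduction

A voter who reads a poll learns roughly where each candidate stands. If her favourite is too far behind, she may prefer to support someone who can still win. Her decision changes the next poll, and others may react in turn. Does this process stop, and how soon?

Meir, Lev and Rosenschein (2014), henceforth MLR, gave this question a precise form. A voter considers every score vector within some distance of the current one. She changes her ballot if another ballot is never worse, and sometimes better, on those vectors. The main theorem of MLR concerns voters who share an uncertainty level and start truthfully. It shows that they only move down their preference lists, so at most $n(m-1)$ moves occur.

**Example 1.** Suppose that 1,000 strategic voters choose among 20 candidates. The MLR bound allows 19,000 moves. Yet a candidate is abandoned only when it trails the others, and when ten candidates are in the race, the last of them has at most 100 supporters to lose. We will see that at most 2,103 moves can occur.

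**Our contribution.** We strengthen both conclusions of the MLR theorem and show that its two main assumptions are needed.

- For voters with a common $\ell_p$ distance and radius who start truthfully, the worst-case number of moves is $n\sum_{j=3}^m 1/j$, up to a term independent of $n$. With arbitrary fixed votes it is $O(n\sqrt m+m)$, and the factor $\sqrt m$ is necessary (Theorem 3, Proposition 4).
- An equilibrium exists for every mixture of $\ell_p$ distances and radii (Theorem 5). This proves MLR's existence conjecture for these distances, which include their default $\ell_1$.
- Voters of one type can cycle from a non-truthful state (Theorem 6). This refutes MLR's convergence conjecture.
- Voters with two radii can cycle while moving only to undominated ballots (Theorem 7). With one more radius, either cycle can be reached from the truthful state (Corollary 8).

## 2. Desiderata for a Convergence Theorem

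We compare results by three criteria.

**Existence.** An equilibrium should exist in the finite game, including when some voters are better informed than others.

**Speed.** The number of moves should have an explicit bound that holds for every order of play and is matched by examples.

**Scope.** Each restriction on the voters or on the initial state should be removed or shown to be needed.

## 3. Literature Review

**Complete information.** Meir et al. (2010, 2017) proved that direct replies converge under Plurality, within $nm$ steps from the truthful state. They also showed that freely chosen best replies can cycle. Reyhani and Wilson (2012) obtained an $O(nm)$ bound for direct best replies from any state. We know of no earlier bound that is sublinear in $m$ per voter, even without uncertainty.

**Strict uncertainty.** Dominance over a set of possible profiles was studied by Conitzer et al. (2011) and Reijngoud and Endriss (2012). MLR derived this set from a distance.

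The strongest subsequent convergence theorem is due to Meir (2015). For a *nonatomic* population and a *candidate-wise* distance, such as $\ell_\infty$, he proved that moves to undominated ballots cannot cycle, whatever the radii and the initial state. The theorem gives no rate and does not cover $\ell_1$. Lev et al. (2019) extended it to beliefs whose possible ties form a clique, assuming a "sharp pivot" property motivated by large populations.

Meir also states that his results carry over to finitely many voters moving one at a time. Theorem 7 shows that this extension fails when the finite game is defined as in MLR. The nonatomic theorem and the theorem of Lev et al. are unaffected.

**Other dynamics.** Cycles are known for local dominance over multiple issues (Kavner et al., 2023), for a probabilistic decision rule (Surugue and Destercke, 2026), and for synchronous updates (Weigel et al., 2026). These concern games or behaviours other than the one studied here.

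## 4. The Formal Model

**Basic notations.** The model is that of MLR. There is a set $M$ of $m\ge3$ candidates, and there are $n$ strategic voters with strict preferences. There may also be fixed votes, and $N\ge n$ is the total number of votes.

As in Meir et al. (2017), we encode the tie-breaking order by distinct offsets $\epsilon(c)\in(0,1)$. A *state* is a vector $x$ whose entry $x(c)$, the *score* of $c$, is a nonnegative number of votes plus $\epsilon(c)$. We write $e_c$ for one vote for $c$, $\mathbf 1$ for the all-ones vector, $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

The *leader* of $x$ is the candidate with the highest score. Candidate $c$ is a *contender* in $x$ if $x(c)>\max x-1$. It is *pivotal* if it is a contender but not the leader. A ballot for $c$ added to $x$ elects $c$ if $c$ is a contender, and elects the leader otherwise.

### 4.1 Distance-based dominance

A voter's *view* is the current state with her own ballot removed. A voter of *type* $(p,r)$, where $1\le p\le\infty$ and $r\ge0$, with view $x$ considers the set $S(x)$ of states $x'$ with $\|x'-x\|_p\le r$.

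Ballot $b$ *beats* ballot $a$ if it elects a candidate she strictly prefers in some state of $S(x)$. It *dominates* $a$ if, in addition, $a$ does not beat $b$. For this voter, a candidate is

- a *possible winner* if it is a contender in some state of $S(x)$;
- a *threat* if it leads in some state of $S(x)$;
- *certain* if it leads in every state of $S(x)$.

The set of possible winners is denoted by $W(x)$.

### 4.2 Strategic voting and equilibria

A voter whose ballot is dominated may move. Under the *MLR response* she chooses her most preferred candidate among those that dominate her ballot. Under the *undominated response* (Meir, 2015) she chooses her most preferred undominated candidate among them.

A *run* is any sequence of moves made one at a time. A *voting equilibrium* is a profile in which no strategic voter's ballot is dominated. In the *truthful state*, every strategic voter votes for her top candidate.

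## 5. Convergence with Strategic Voters

### 5.1 Strategic responses and possible winners

We begin with two lemmas that refine the corresponding lemmas of MLR.

**Lemma 1.** *Consider a voter with view $x$, ballot $a$ and top candidate $q$. Let $b$ be her favourite in $W(x)$.*

*(a) A possible winner that is not certain is pivotal in some state of $S(x)$.*

*(b) Ballot $b$ is undominated.*

*(c) If $a\notin W(x)$, she has a move if and only if $b$ is not certain. In that case $|W(x)|\ge2$, and both responses are $b$.*

*(d) Suppose no threat is worse than $a$. If $b\ne a$ and $b$ is not certain, the undominated response is $b$. If $a\in W(x)$ and $a$ is not certain, the MLR response is $q$.*

*Proof.* (a) For such a candidate $c$, let $\gamma(x')=\max_{d\ne c}x'(d)-x'(c)$. This is never an integer. It is below 1 somewhere in $S(x)$ and above 0 somewhere. The set $S(x)$ is connected by additions and removals of single votes, each of which changes $\gamma$ by at most 1. Hence $0<\gamma<1$ in some state.

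(b) Every outcome lies in $W(x)$. If $b$ is certain, ballot $b$ always elects $b$, so nothing beats it. Otherwise, it beats every other ballot in a state where $b$ is pivotal.

(c) A ballot outside $W(x)$ always elects the leader, so only members of $W(x)$ can dominate $a$. If $b$ is certain, ballot $a$ always elects $b$ and nothing beats it. Otherwise, ballot $b$ always elects someone at least as good as the leader, and someone better where $b$ is pivotal. So $b$ dominates $a$, and by (b) it is the response under both rules.

(d) Ballot $a$ never elects anyone better than the leader. Ballots $b$ and $q$ never elect anyone worse than the leader.

In the first case, $b$ beats $a$ where $b$ is pivotal, so it dominates $a$. It is undominated, and every candidate preferred to it is dominated by (c).

In the second case, take a state where $a$ is pivotal. Its leader is a threat other than $a$, hence better than $a$. So $q$ beats $a$ there and dominates it. ∎

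We call a move as in Lemma 1(c) a *desertion*.

**Threshold for possible winners.** For integer $r$, define the *width* $\rho$ of type $(1,r)$ to be $r$, and that of type $(\infty,r)$ to be $2r$.

**Lemma 2.** *For each type $(p,r)$ there is a function $\theta:\mathbb R^M\to\mathbb R$ with the following properties.*

*(a) $W(x)=\{c:x(c)>\theta(x)\}$, and $\theta(x)\ge\max x-2r-1$. If $r<1$ then $\theta(x)=\max x-1$. For a type of width $\rho$, $\theta(x)=\max x-\rho-1$.*

*(b) $\theta$ is nondecreasing in every coordinate, and $\theta(x+\mathbf 1)=\theta(x)+1$.*

*(c) If $x(d)\le\theta(x)$ then $\theta(x+e_d)=\theta(x)$. When $r\ge1$, it suffices that $x(d)\le\theta(x)+1$.*

*(d) Every threat $y$ satisfies $x(y)\ge\theta(x)+1$.*

*Proof.* Call $h\in\mathbb R$ *reachable* if, for some integer $k\ge0$, the vector
$$\Big(k,\ \big(\lfloor x(d)-h-k\rfloor^+\big)_{d\in M}\Big)\tag{1}$$
has $\ell_p$ norm at most $r$. Reachability is preserved when $h$ increases, and when $h$ decreases by a sufficiently small amount. Every $h>\max x-1$ is reachable, and no $h\le\max x-2r-1$ is. So the reachable values form an interval $(\theta(x),\infty)$. This defines $\theta$, and (b) follows directly.

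Suppose $x(c)$ is reachable. Add $k$ votes to $c$, and remove from each $d$ the number of votes given in (1). Every lowered score stays at least $x(c)+k>0$, so we obtain a state of $S(x)$. In it, $c$ is a contender.

Conversely, let $c$ be a contender in $x+\delta\in S(x)$, and put $h=x(c)$ and $k=\delta(c)^+$. For $d\ne c$ we have $x(d)+\delta(d)<h+k+1$, so the entry of $d$ in (1) is at most $|\delta(d)|$. The entry of $c$ is zero. Hence $h$ is reachable. If $c$ leads in $x+\delta$, the same argument applies to every $h>x(c)-1$, which gives (d).

For $r<1$, vector (1) must vanish. Its least $\ell_1$ norm is $\lfloor\max x-h\rfloor^+$. For $\ell_\infty$ and integer $r$, the best choice is $k=r$. This completes (a).

For (c), the case $r<1$ is immediate from (a). When $r\ge1$ we may always take $k\ge1$. Indeed, suppose $k=0$ works. If (1) vanishes, take $k=1$. Otherwise let $k$ equal a positive entry; that entry becomes zero and no other candidate's entry grows. Now if $h>\theta(x)$, $k\ge1$ and $x(d)\le\theta(x)+1$, then $x(d)+1-h-k<1$. So adding a vote to $d$ leaves (1) unchanged, and (c) follows with (b). ∎

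For a type of width $\rho$ we will also use a direct consequence of the definition: no candidate is certain if the two highest scores differ by less than $\rho$.

### 5.2 Convergence from the truthful state

**Theorem 3.** *Suppose all strategic voters have the same type $(p,r)$. Under either response, every run from the truthful state has at most*
$$\min\Big\{\ \sum_{j=3}^m\min\big(n,\lceil N/j\rceil\big),\ \ n+m+n\sqrt{2m}\ \Big\}$$
*moves. In particular, without fixed votes an equilibrium is reached within $n\ln(m/2)+m$ moves.*

The first two steps of the proof establish, for every $\ell_p$ norm, MLR's invariant that the set of possible winners shrinks. The third is a harmonic count, similar to the count of vote transfers under STV by Conitzer and Sandholm (2005). The fourth charges moves to the rise of the threshold.

*Proof.* Let move $t$ go from $a_t$ to $b_t$, and let $x_t$ be the mover's view. Write $\theta_t=\theta(x_t)$ and $W_t=W(x_t)$. Consecutive views satisfy
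$$x_{t+1}+e_{a_{t+1}}=x_t+e_{b_t}.\tag{2}$$

*Step 1: along a sequence of desertions, $\theta_t$ is nondecreasing and $W_{t+1}\subseteq W_t$.*

By (2) and Lemma 2(b,c), $\theta_{t+1}=\theta(x_t+e_{b_t})\ge\theta_t$. If $c\notin W_t$ then $c\ne b_t$, so $x_{t+1}(c)\le x_t(c)\le\theta_{t+1}$ and $c\notin W_{t+1}$. In particular, a candidate outside $W_t$ gains no vote from move $t$ onward.

*Step 2: every move is a desertion.*

Suppose all moves so far were desertions, and consider a voter $i$ with view $x$ and ballot $a\in W(x)$. We show that $a$ is her favourite in $W(x)$, so that she cannot move. This is clear if she has never moved. Otherwise let $\tau$ be her last move. Her view just after it was $x_\tau$, and $a$ is her favourite in $W_\tau$.

We claim that no later move $u$ lowers her threshold. Put $z=x_u-e_a$. Move $u$ changes her view from $z+e_{a_u}$ to $z+e_{b_u}$.

- If $r\ge1$, then $z(a_u)\le x_u(a_u)\le\theta_u\le\theta(z)+1$ by Lemma 2(b). Lemma 2(c) gives $\theta(z+e_{a_u})=\theta(z)\le\theta(z+e_{b_u})$.
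- If $r<1$, the leader $w$ of $x_u$ differs from $b_u$, and $x_u(a_u)+1\le x_u(w)<x_u(b_u)+1$. At least one of $w,b_u$ differs from $a$. Hence $\max(z+e_{b_u})\ge x_u(w)\ge\max(z+e_{a_u})$.

Thus $\theta(x)\ge\theta_\tau$. By Step 1, no candidate outside $W_\tau$ has gained a vote since move $\tau$. Therefore $W(x)\subseteq W_\tau$, as required.

It follows that all arrivals at a candidate precede all departures from it. Now fix a run of $T\ge1$ moves.

*Step 3: the first bound.*

Let $d_1,\dots,d_k$ be the candidates that are ever deserted. Let $P_j$ be the number of votes of $d_j$ just before its first desertion, and index so that $P_1\ge\dots\ge P_k$. Then $T\le\sum_j\min(n,P_j)$. Choose two members $y,y'$ of $W_T$. They belong to every $W_t$ and are never deserted, so $k\le m-2$.

Fix $j$, and let $t$ be the first move that deserts one of $d_1,\dots,d_j$. Just before it, $a_t$ has at least $P_j$ votes. Let $c$ be any of the other $j+1$ members of $\{d_1,\dots,d_j,y,y'\}$.

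- If $c\in W_t$, then $x_t(c)>x_t(a_t)$, so $c$ has at least $P_j-1$ votes.
- If $c\notin W_t$, then $c=d_i$ for some $i\le j$. It has lost no votes yet and will gain no more, so it has $P_i\ge P_j$ votes.

Hence $N\ge(j+2)(P_j-1)+1$, that is, $P_j\le\lceil N/(j+2)\rceil$. Summing over $j$ gives the first bound. The last sentence of the theorem follows from $\sum_{j=3}^m1/j\le\ln(m/2)$.

*Step 4: the second bound.*

Let $\beta$ be the state formed by the fixed votes alone. Since $\beta\le x_t\le\beta+n\mathbf 1$, Lemma 2(b) gives $\theta_T-\theta_1\le n$.

A *visit* to $c$ consists of a voter's arrival at $c$ at some move $\tau$ and her departure from it at a later move $t$. Its *length* is $\theta_t-\theta_\tau$. One voter's visits do not overlap, so the total length of all visits is at most $n^2$.

Let $v_c$ be the number of visits to $c$. If $v_c>0$, let $h$ be the score of $c$ just before its first desertion. Every departure from $c$ has $\theta_t\ge h-1$. The $l$-th last arrival at $c$ has $\theta_\tau<x_\tau(c)=h-l$. A visit that begins with this arrival therefore has length more than $l-1$. Distinct visits begin with distinct arrivals, so
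$$\sum_c v_c(v_c-1)/2\le n^2.$$
Every move is a voter's first move or ends a visit. By the Cauchy–Schwarz inequality,
$$T\le n+\sum_cv_c\le n+m+\sum_c(v_c-1)^+\le n+m+n\sqrt{2m}.\qquad∎$$

Both bounds are matched by examples, which we defer to the appendix.

**Proposition 4.** *(a) Fix $m\ge3$ and a type $(p,r)$. For all sufficiently large $n$, some game with $n$ voters of this type and no fixed votes has a run from the truthful state of length at least*
$$n\sum_{j=3}^m\frac1j-(m-2)(\lceil2r\rceil+3).$$

*(b) For all integers $k,g\ge1$, some game with fixed votes, $m=k^2+3$ candidates and $n=(2k-1)g$ voters of type $(1,kg)$ has a run from the truthful state of length more than $\frac12n\sqrt{m-3}$.*

### 5.3 Existence of equilibrium for diverse voters

As Section 5.4 will show, we cannot obtain existence for diverse voters from acyclicity. We construct an equilibrium directly.

**Theorem 5.** *Let every strategic voter $i$ have an arbitrary type $(p_i,r_i)$, and allow any fixed votes. Then there is a voting equilibrium in which at most two candidates receive strategic votes.*

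The familiar idea of letting everyone choose between two front-runners needs care. If the voters are unanimous about the pair, one of them may see a third candidate as a possible winner while seeing no threat to her own choice. She may then move. We therefore select the pair more carefully, using the following criterion, which is proved in the appendix.

**Stability criterion.** *Let a voter have view $x$ and ballot $a\in W(x)$, and let $y$ be the highest-scoring candidate other than $a$. If every candidate $g$ she prefers to $a$ satisfies $x(g)<x(a)$ and $x(g)<x(y)-1$, then $a$ is undominated.*

*Proof of Theorem 5.* For $n=1$ use Lemma 1(b), so assume $n\ge2$. Let $\beta$ be the state formed by the fixed votes. List the candidates as $c_1,\dots,c_m$ in decreasing order of $\beta$, and put $C_k=\{c_1,\dots,c_k\}$. Let $k\ge2$ be the least index for which one of the following holds.

- **(I)** The voters do not all have the same favourite in $C_k$.
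- **(II)** They have a common favourite in $C_k$, and some other $y\in C_k$ has $\beta(y)>\beta(g)+1$ for all $g\notin C_k$.

Such an index exists, since $k=m$ qualifies. Let $w$ be the common favourite in $C_{k-1}$, and let $d=c_k$. The minimality of $k$ gives
$$\beta(c)<\beta(d)+1\quad\text{for all }c\ne w.\tag{3}$$

We use the following observation for profiles whose strategic votes all lie in $C_k$. Suppose a voter votes for her favourite $a$ in $C_k$. Suppose also that, in her view, some other candidate scores above $\beta(g)+1$ for all $g\notin C_k$. If $a\in W(x)$, she has no move, by the stability criterion. She also has no move if at most one candidate scores above $a$, since then either $a\in W(x)$ or $|W(x)|=1$, and Lemma 1(c) covers the remaining case.

Let every voter vote for her favourite in $C_k$, which is $w$ or $d$.

In case (II) all voters cast the same ballot $a$, and each sees at least one strategic vote on it. By (3), only $w$ can score above $a$. By the observation, this is an equilibrium.

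In case (I), both $w$ and $d$ receive votes, so the observation applies to every voter. If a voter shares her ballot with another strategic voter, then by (3) only the other member of $\{w,d\}$ can score above it, and she has no move.

Suppose, then, that some voter $i$ has a move. She is the only strategic voter on her ballot $a$, and $a\notin W(x)$. Let $y$ be the other member of $\{w,d\}$. By (3), every $c\ne y$ has $x(c)<x(a)+1\le\theta(x)+1$, and so is not a threat. Thus $y$ is certain.

By Lemma 1(c), she moves to some $b\notin\{a,y\}$ that she prefers to $y$. Since $b\in W(x)$, we have $\beta(b)>\beta(a)\ge\beta(d)$, so $b\in C_{k-1}\setminus\{w\}$. She prefers $w$ to $b$, which forces $y=d$ and $a=w$. As $w$ is not a contender in her view, $\beta(d)+n-1>\beta(w)+1$, and so $n\ge3$.

Let $i$ move to $b$. She then has no move, by Lemma 1(b). Every other voter votes for $d$, and sees a strategic vote on $d$ and one on $b$. By (3) and $\beta(w)<\beta(b)<\beta(d)+1$, only $b$ can score above $d$ in her view. By the observation, the new profile is an equilibrium. ∎

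### 5.4 Cycles under broader conditions

MLR conjectured that voters of a common type converge from every initial state when they move one at a time. This is false.

**Theorem 6.** *Fix a type of width $\rho\ge2$, that is, $\ell_1$ with integer $r\ge2$ or $\ell_\infty$ with integer $r\ge1$. There is a game with four candidates, three fixed votes and $4\rho+1$ voters of this type in which the MLR response cycles.*

*Proof.* The candidates are $1,2,3,4$, read modulo 4, with $\epsilon(1)<\epsilon(2)<\epsilon(3)<\epsilon(4)$. Group $k$ consists of $d_k$ voters with preference
$$k+2\succ k+1\succ k\succ k-1,$$
where $d_1=\rho+1$ and $d_2=d_3=d_4=\rho$. Candidates $1,2,4$ have one fixed vote each. In the truthful state every candidate has $\rho+1$ votes, and we count votes relative to this number.

Suppose a view is led by $l$ with relative count $d_l$. Its relative threshold is $\epsilon(1)$ if $l=1$, and $\epsilon(l)-1$ otherwise. Consequently:

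- a candidate with count at least $0$ is a possible winner;
- candidate $l-1$ is not a possible winner if its count is at most $-1$;
- no candidate with count at most $-2$ is a possible winner.

Let $A_k$ be the profile in which group $k$ votes for $k$ and all other groups are truthful. We go from $A_k$ to $A_{k+1}$ in two stages, listing counts in the order $(k-1,k,k+1,k+2)$.

First, group $k+1$ moves from $k-1$ to $k+1$. Its $j$-th member, $1\le j\le d_{k+1}$, has view $(-j,\ d_k,\ j-1,\ -d_k)$. The leader is $k$, because a tie with $k+1$ can occur only for $k=4$. So $W=\{k,k+1\}$. She prefers $k+1$, which is not certain, and moves there by Lemma 1(c).

Second, group $k$ moves from $k$ to $k+2$. Its $j$-th member, $1\le j\le d_k$, has view $(-d_{k+1},\ d_k-j,\ d_{k+1},\ j-1-d_k)$. The leader is $k+1$, because a tie with $k$ can occur only for $k=1$. Her ballot $k$ is a possible winner and is not certain. The only worse candidate, $k-1$, is not a possible winner. By Lemma 1(d) she moves to her top candidate $k+2$.

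The resulting profile is $A_{k+1}$, and four such rounds form a cycle. ∎

In the second stage a voter may move to a candidate that cannot win. The undominated response excludes these moves, but it does not exclude cycles when the radii differ.

**Theorem 7.** *There is a game with ten candidates, thirty voters and no fixed votes in which the undominated response cycles. The voters may all use $\ell_1$, with radii 12 and 16, or all use $\ell_\infty$, with radii 6 and 8. Every move in the cycle goes to the mover's favourite possible winner.*

**Corollary 8.** *Under either $\ell_1$ or $\ell_\infty$, there are infinite runs from the truthful state. Two radii and five candidates suffice for the MLR response. Three radii and eleven candidates suffice for the undominated response.*

Both proofs are in the appendix.

## 6. Discussion

### 6.1 The results and the desiderata

For $\ell_p$ distances, *existence* requires no assumption on the population. For *speed*, Theorem 3 gives the exact coefficient of $n$ when there are no fixed votes, and the order $\sqrt m$ of that coefficient when fixed votes and the common radius are arbitrary. As for *scope*, neither the truthful start nor the common type can be dropped if every order of play must converge.

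### 6.2 Finite and nonatomic populations

Meir's (2015) argument uses the fact that any two possible winners can be tied for the lead. In the finite game, a candidate on the boundary may be able to win only with the voter's own ballot. She can move to such a candidate if she likes it, and need not guard against it if she does not. The voters of group $Y$ in the proof of Theorem 7 do exactly this.

### 6.3 Conclusion and future work

Our results do not cover the multiplicative and Earth Mover distances. Two further questions remain open. Can voters of a single type cycle under the undominated response in the finite game? And in a diverse population, is some equilibrium reachable from every state? A positive answer to the second would imply that a random order of play converges with probability one, in line with MLR's simulations.

## Appendix A. Proofs

### Proof of Proposition 4

**(a)** Let $K=\lceil2r\rceil+2$, and call the candidates $c_1,\dots,c_m$.

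Suppose the scores of $c_1,\dots,c_j$ differ pairwise by less than 1. To *deal* a batch of votes to them, give each vote to the currently lowest of them. This keeps their scores within less than 1 of each other. If $j\ge3$ we make one exception: the last $(j-1)K$ votes are dealt in the same way to $c_1,\dots,c_{j-1}$ only, so each of these receives $K$ of them. Afterwards the scores of $c_1,\dots,c_{j-1}$ still differ by less than 1, and $c_j$ trails the highest of them by between $K-1$ and $K+1$.

Form the initial profile by dealing all $n$ votes to $c_1,\dots,c_m$. Then, for $j=m,m-1,\dots,3$, move the supporters of $c_j$ one at a time, dealing them to $c_1,\dots,c_{j-1}$.

When phase $j$ begins, all votes are on $c_1,\dots,c_j$, and none of these candidates is more than $K+1$ votes ahead of $c_j$. So the phase has at least $n/j-K-1$ moves. For large $n$ this is enough to carry out the dealing. Summing over $j$ gives the stated length.

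Let each voter rank first the candidates she supports during this schedule, in the order in which she supports them. The initial profile is then truthful. When she moves, her current and earlier ballots trail the leader of her view by more than $2r+1$, so they are not possible winners. Her target is pivotal in the view itself. It is therefore her favourite possible winner and is not certain, and Lemma 1(c) gives the move.

**(b)** Let $r=kg$ and $B=n+r+2$. The candidates are $w,v,z$ and $c_{j,l}$ for $1\le j,l\le k$, with $w$ last in the tie-breaking order. The fixed votes are:

- $B$ for $w$, $B-1$ for $v$, and none for $z$;
- $B-r-1+(j-1)g$ for $c_{j,l}$.

Team $l$ consists of $g$ voters whose preference begins $z\succ c_{1,l}\succ\dots\succ c_{k,l}$. The other $(k-1)g$ voters have a preference that begins $z\succ w$.

In stage $j=1,\dots,k$, every member of each team $l$ moves to $c_{j,l}$. Between consecutive stages, $g$ of the other voters move from $z$ to $w$.

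No candidate other than $w$ ever exceeds $B-1$ votes. So $w$ always leads, and $z$ is never a possible winner. In stage $j$ the threshold is $B-r-1+(j-1)g+\epsilon(w)$. A mover from team $l$ sees $c_{j,l}$ above it. Since her own ballot is removed, she sees all of $c_{1,l},\dots,c_{j-1,l}$ below it. A voter moving to $w$ sees $v$ trailing by less than $r$, so $w$ is not certain.

Thus every move is a desertion. There are at least $k^2g>\frac12nk$ of them. ∎

### Proof of the stability criterion

Call a candidate *better* if the voter prefers it to $a$. It suffices to show that nothing beats $a$, or to find a state of $S(x)$ in which $a$ is pivotal and no better candidate is a contender. In such a state, $a$ beats every other ballot.

Suppose first that $y$ leads $x$. If $a$ is a contender in $x$, then $x$ is the required state. Otherwise $r\ge1$. By the proof of Lemma 2, $a$ can be made a contender within $S(x)$ by adding $k\ge1$ votes to it and removing votes from others. Make these changes one vote at a time, beginning with a vote for $a$, and stop when $a$ first becomes a contender. It is then pivotal. Its score is at least $x(a)+1>x(g)+1$ for every better $g$, so no better candidate is a contender.

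Suppose now that $a$ leads $x$, and that some ballot beats $a$ in $x+\delta\in S(x)$. In that state, either some $d\ne a$ leads, or $a$ leads and some better $d$ is a contender. In both cases
$$x(a)+\delta(a)<x(y)+\delta(d).$$
So adding $\delta(d)^+$ votes to $y$ and removing $\delta(a)^-$ votes from $a$ puts $y$ ahead, and stays within $S(x)$. Make these changes one vote at a time, and stop when $y$ first leads. Then $a$ is pivotal. No better $g$ is a contender, since $x(g)<x(y)-1$. ∎

### Proof of Theorem 7

The candidates are $1,\dots,10$, read modulo 10, with $\epsilon(1)<\dots<\epsilon(10)$. For each $j$, three voters of *class* $j$ have preference $j\succ j-1\succ\dots\succ j-9$. One is *narrow*, with width 12, and two are *wide*, with width 16. A voter of class $j$ prefers $c+1$ to $c$ unless $c=j$.

By Lemma 2, a candidate that trails the leader by $g$ votes is

- a possible winner if $g\le\rho$, or if $g=\rho+1$ and it wins ties against the leader;
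- not a possible winner if $g\ge\rho+2$;
- not a threat if $g\ge\rho+1$, or if $g=\rho$ and it loses ties against the leader.

Define the profile $B_k$ as follows. Wide voters whose class has the parity of $k$ vote for $k$, and the other wide voters vote for $k+1$. The narrow voter of class $k-1$ votes for $k+1$, and the other narrow voters vote for $k$. The counts of $(k,k+1,k+2)$ are then $(19,11,0)$.

Divide the 19 supporters of $k$ into four groups:

- $X$: the eight narrow voters of classes other than $k-1$ and $k$;
- $Y$: the two wide voters of class $k+2$;
- $Z$: the six wide voters of classes $k+4$, $k+6$ and $k+8$;
- $U$: the three voters of class $k$.

If $X$ moves to $k+1$ and the other three groups move to $k+2$, the result is $B_{k+1}$. We schedule these moves as follows. The remaining seven candidates have no votes throughout.

| Movers | Their views of $(k,k+1,k+2)$ |
|---|---|
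| five of $X$ | $(18,11,0),\dots,(14,15,0)$ |
| if $k+1\ne10$: one of $X$, then one of $Y$ | $(13,16,0)$, $(12,17,0)$ |
| if $k+1=10$: one of $Y$, then one of $X$ | $(13,16,0)$, $(12,16,1)$ |
| one of $Y$ | $(11,17,1)$ |
| one of $X$ | $(10,17,2)$ |
| one of $Z$ | $(9,18,2)$ |
| one of $X$ | $(8,18,3)$ |
| five of $Z$ | $(7,19,3),\dots,(3,19,7)$ |
| the narrow voter of $U$ | $(2,19,8)$ |
| the wide voters of $U$ | $(1,19,9)$, $(0,19,10)$ |

*Group $X$.* In each view, $k$ and $k+1$ differ by at most 10 votes, and all others trail the leader by at least 15. So $W=\{k,k+1\}$ and neither is certain. The mover prefers $k+1$, and Lemma 1(d) applies.

*Group $Y$.* The mover's top candidate is $k+2$. It trails by 16 votes, or by 17 when $k+1\ne10$, in which case it wins the tie. So it is a possible winner and is not certain. The candidates she ranks below $k$ have no votes. They trail by 17 votes, or by 16 when $k+1=10$, in which case they lose the tie. So none of them is a threat, and Lemma 1(d) applies.

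*Group $Z$.* Candidate $k+2$ trails by at most 16 votes, and the candidates without votes trail by at least 18. So $k+2\in W\subseteq\{k,k+1,k+2\}$, and $k+2$ is not certain. The mover has $k+2\succ k+1\succ k$, and Lemma 1(d) applies.

*Group $U$.* For the narrow voter, $k$ trails by 17 votes and $k+2$ by 11. For the wide voters, $k$ trails by at least 18 and $k+2$ by at most 10. In each case $W=\{k+1,k+2\}$, and Lemma 1(c) gives the move to $k+2$.

Ten such rounds return to $B_k$. ∎

### Proof of Corollary 8

Take the game of Theorem 6 with target profile $A_1$, or the game of Theorem 7 with target profile $B_1$. In both targets, no voter votes for her last choice. Call the voters and candidates of this game *old*. Let $N$ be its number of votes and $\rho$ its largest width.

We first reach the target from the truthful state by adding votes from outside. Take in turn each old voter whose target ballot $b$ is not her top candidate, and choose a candidate $y$ that she ranks below $b$. Add votes to $b$ and $y$ until they have equal counts, at least $\rho+2$ above all others. Her possible winners are now $b$ and $y$, and neither is certain, so she deserts to $b$. At the end, add votes until all old candidates have received equally many additions. Let $K$ be the total number of additions.

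We now realize the additions as moves of new voters. They use the same norm as the old voters, with an even width $R>\max(\rho,N+K+1)$.

- Add a candidate $z$, ranked last by the old voters.
- For each addition to a candidate $c$, add a voter whose preference begins $z\succ c$.
- For each old candidate, add $R+K+2$ voters who rank it first.

Candidate $z$ always trails by at least $R+2$ votes, so it is never a possible winner for anyone. The scores of old candidates always differ by less than $R$. For a new voter, all of them are therefore possible winners and none is certain. So each planned addition is a desertion from $z$, and the remaining new voters never have a move.

The run reaches the target profile with every old score raised by the same amount. The proofs of Theorems 6 and 7 use only differences between scores, so the cycle can be followed from there. ∎
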